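\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\Fc{{\mathcal F}}
\def\Lc{{\mathcal L}}
\def\Nc{{\mathcal N}}
\def\Cc{{\mathcal C}}
\def\Wc{{\mathcal W}}
\def\Yc{{\mathcal Y}}
\def\fP{{\mathbf P}}
\def\ve{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Non-Gaussian competitive Kyle equilibria]
{Non-Gaussian competitive equilibria in the Kyle model with large residual risk or a large endowment}
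\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time Kyle model in which an informed trader with exponential utility has a noisy signal of the asset value, under the classical requirement that the price be the conditional expectation of that value. When the residual risk is large enough, we construct exact equilibria with absolutely continuous trading for every bounded signal, and for every strongly log-concave signal if the noise is Gaussian. These equilibria form an infinite-dimensional family, indexed by the intraday profile of Kyle's lambda. For bounded signals we also prove existence when the mean endowment of the informed trader exceeds an explicit threshold. The pricing rules are path dependent, and they revert to a constant quote after order flows that have probability zero in equilibrium.
\end{abstract}

\maketitle
\tableofcontents

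\section{Introduction}

In the model of Kyle \cite{kyle}, an informed trader hides her orders among those of noise traders. Market makers compete for the total order flow, so the price is the conditional expectation of the asset value. Back \cite{back} solved the continuous-time model for non-Gaussian values. Exponential utility was introduced in continuous time in \cite{baruch,cho}, and Bose and Ekren \cite{be} combined it with non-Gaussian values. In these risk-averse models the informed trader knows the value exactly, so her final position carries no risk.

If her signal is noisy, she bears \emph{residual risk} on every share that she keeps. The one-period Gaussian version of this problem goes back to Subrahmanyam \cite{sub}. Chhaibi, Ekren and Noh \cite{cen} formulated it in continuous time and constructed an equilibrium under two conditions. First, all distributions are Gaussian. Second, the price is the conditional expectation of the informed trader's \emph{marginal valuation} instead of the asset value, so that market makers do not break even. They give a heuristic argument that this pricing condition is forced. Their work leaves open whether the model has an equilibrium with competitive market makers and non-Gaussian distributions.

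There are two difficulties. A competitive terminal price differs from the informed trader's marginal valuation, which tempts her to keep trading at the close. Moreover, the total order flow that she wants to reach depends on noise trades that have not yet occurred. Because of this, the optimal transport method of \cite{cenv} leads to a backward filtering equation that is in general ill-posed. The closest competitive result known to us is due to Choi, Kwon and Larsen \cite{ckl}, whose risk-neutral trader must meet a Gaussian terminal target. Their equilibrium is linear, has a predictable component in the order flow, and ends with a block trade. They leave non-Gaussian targets open. Kwon and Choi \cite{kc} treat the discrete-time version.

In this paper we construct competitive equilibria in the model of \cite{cen}, in two regimes.
\begin{itemize}
\item \emph{Large residual risk} (Theorem \ref{thm:main}). The signal may have any bounded law, with or without atoms and gaps, and the noise need not be Gaussian. With Gaussian noise, strongly log-concave signals are also covered. In this regime the equilibrium conditions do not determine liquidity. Below a given bound and until a given time before maturity, the intraday profile of Kyle's lambda can be prescribed.
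\item \emph{Large mean endowment} (Theorem \ref{thm:block}). The signal may have any bounded law, and the threshold on the endowment is explicit. With Gaussian noise there is no restriction on the noise variance or on the risk aversion.
\end{itemize}
In all these equilibria trading is absolutely continuous and the price is continuous. The informed trader ends with the position that a price taker would choose at a fixed reference price, and Kyle's lambda grows like $(T-t)^{-1/4}$ at the close. We know of no earlier competitive equilibrium for this continuous-time model with a non-Gaussian signal.

Our results have two limitations. They do not settle existence when the residual risk and the endowment are both small. Also, our pricing rules quote the reference price after an order flow that has probability zero in equilibrium, and this may cause a jump off the equilibrium path. The class of pricing rules is therefore slightly larger than in \cite{cen}.

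Our method starts from the change of measure in \cite{cen}, which reduces the informed trader's problem to a pointwise one. We do not solve a transport problem. We choose the flow of information first, so that the filter runs forward and is explicit for every prior. We then add to the order flow a publicly known drift. This drift carries no information, and it is chosen so that the informed trader's risk-adjusted payment is an affine function of the quantity she buys. Tracking a promised payoff along with the posterior is an idea from repeated games with incomplete information \cite{hart}. To find the drift we must replicate a claim exactly with a position whose volatility is prescribed. Approximate replication of this kind is known from \cite{ls,bb}. We remove the error by a feedback on the speed at which information is released.

Section \ref{s:model} describes the model and Section \ref{s:main} states the results. Section \ref{s:opt} gives an optimality criterion, and Section \ref{s:cons} constructs the equilibrium. Most proofs are collected in Section \ref{s:proofs}.

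\subsection{Notations}
We write $\Fc^Y$ for the augmented right-continuous filtration of a process $Y$. For positive functions, $f\asymp g$ means that $f/g$ is bounded above and away from zero. A subscript $A$ or $\tau$ on a function denotes a partial derivative. The positive constants $c$ and $K$ may change from line to line.

\section{Model}\label{s:model}

Fix $T>0$. The demand $Z$ of the noise traders is a Brownian motion with volatility $\sigma>0$. At time $0$ the informed trader learns a non-degenerate signal $\Xi$ and her endowment $\beta\sim\Nc(m_\beta,\sigma_\beta^2)$, where $\sigma_\beta>0$. The asset pays $V_f=\Xi-G$ at time $T$. The noise $G$ is centered, non-degenerate and has all exponential moments. The variables $Z,\Xi,\beta,G$ are independent.

The cumulative demand of the informed trader is $X$, and the market maker observes $Y=X+Z$. The informed trader also observes $Y$, so her filtration $\Fc$ is the augmented filtration of $(\Xi,\beta,Z)$. Her absolute risk aversion is $\gamma>0$. The function
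\[
g(y)=\frac1\gamma\log\E[e^{\gamma Gy}]
\]
is strictly convex. For a \emph{reference price} $p$ such that $\Xi-p$ lies in the range of $g'$, the \emph{price-taking demand} is
\[
x=(g')^{-1}(\Xi-p).
\]
It is the maximizer of $y\mapsto(\Xi-p)y-g(y)$. If $G\sim\Nc(0,\ve)$, then $x=(\Xi-p)/(\gamma\ve)$.

We always assume that one of the following cases holds. Each case defines two numbers $\Delta$ and $D$, which measure the dispersion of $\Xi$ and of $x$.
\begin{enumerate}
\item[(a)] $\Xi$ and $x$ are bounded, and $\Delta$ and $D$ are the diameters of their supports.
\item[(b)] $G\sim\Nc(0,\ve)$, the density of $\Xi$ is the product of $e^{-\xi^2/(2\Delta^2)}$ and a log-concave function, and $D=\Delta/(\gamma\ve)$.
\end{enumerate}
The distributions considered in \cite{cen} belong to case (b).

\subsection{Statement of the problem}

\begin{definition}
A pricing rule $\fP$ assigns to each continuous $\Fc$-semimartingale $Y$ with $Y_0=0$, in a non-anticipative way, an $\Fc^Y$-stopping time $\zeta\le T$ and an $\Fc^Y$-adapted process $P=\fP(Y)$. This process is a continuous semimartingale on $[0,\zeta)$ and is constant on $[\zeta,T)$.
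\end{definition}

\begin{definition}\label{def:adm}
A continuous $\Fc$-semimartingale $X$ on $[0,T]$ with $X_0=0$ is admissible for $\fP$ if, with $P=\fP(X+Z)$, the terms of the wealth
\[
\Wc_T=(X_T+\beta)V_f-\int_0^TP_t\,dX_t-\langle X,P\rangle_{\zeta-}
\]
are well defined, and $\E\exp\big(\frac12\gamma'^2\sigma^2\int_0^TP_t^2dt\big)<\infty$ for some $\gamma'>\gamma$.
\end{definition}

In case (a) our pricing rules are bounded, so the exponential condition excludes no strategy.

\begin{definition}
A pricing rule $\fP^*$ and an admissible strategy $X^*$ form a competitive equilibrium if the following conditions hold.
\begin{enumerate}
\item Given $\fP^*$, the strategy $X^*$ maximizes $\E[-e^{-\gamma\Wc_T}\mid\Fc_0]$ among admissible strategies.
\item For $Y=X^*+Z$ and all $t<T$, we have $\fP^*_t(Y)=\E[V_f\mid\Fc^Y_t]$.
\end{enumerate}
We call it a $p$-equilibrium if, in addition, $X^*$ is absolutely continuous, $X_T^*+\beta=x$, and the equilibrium price is continuous on $[0,T]$ with $\zeta=T$.
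\end{definition}

Kyle's lambda is the process $\lambda_t=d\langle P,Y\rangle_t/d\langle Y\rangle_t$.

\section{Main results}\label{s:main}

\subsection{Existence of equilibria}

\begin{thm}[Large residual risk]\label{thm:main}
For every $\Lambda>0$ and $\theta\in(0,1)$ there is $c_0>0$, depending only on $(\Lambda,\theta)$, with the following property. Let $p=\E[\Xi]$, assume case (a) or (b), and suppose that
\begin{equation}\label{eq:small}
D\le c_0\,\sigma\sqrt T,\qquad \gamma D\Delta\le c_0 .
\end{equation}
Then for every smooth $a_0:[0,1]\to[0,\Lambda]$ with support in $(0,\theta)$, there is a $p$-equilibrium in which
\begin{equation}\label{eq:profile}
\lambda_t=\frac{a_0(t/T)}{\sigma^2T}\,\Cov(\Xi,x\mid\Fc^Y_t),\qquad 0\le t\le\theta T .
\end{equation}
Different functions $a_0$ give different laws of the price process.
\end{thm}

If $G\sim\Nc(0,\ve)$, condition \eqref{eq:small} reads
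\[
\ve\ \ge\ \frac1{c_0}\max\Big(\Delta^2,\ \frac{\Delta}{\gamma\sigma\sqrt T}\Big).
\]
This threshold depends on the law of the signal only through $\Delta$. It does not depend on the law of the endowment.

\begin{thm}[Large endowment]\label{thm:block}
Let $p=\essinf\Xi$, assume case (a), and suppose that
\begin{equation}\label{eq:block}
m_\beta>\frac{\E[(\Xi-p)x]}{\E[\Xi-p]}+\frac{\gamma\sigma^2T}{2}\,\E[\Xi-p].
\end{equation}
Then there is a $p$-equilibrium.
\end{thm}

Changing all signs gives the corresponding statement for a large short position. In Theorem \ref{thm:block} the worst type sells her whole endowment and better types retain more, as in the signaling model of Leland and Pyle \cite{lp}.

\subsection{Properties of the equilibria}

\begin{thm}\label{thm:prop}
The equilibria constructed for Theorems \ref{thm:main} and \ref{thm:block} have the following properties.
\begin{enumerate}
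\item The profit $-Y_T(V_f-P_T)-\int_0^TY_t\,dP_t$ of the market maker has mean zero.
\item For some constant $R_0>0$, the expected utility of the informed trader given $\Fc_0$ is
\begin{equation}\label{eq:utility}
-\exp\big(-\gamma\,[(\Xi-p)x-g(x)+p\beta+R_0]\big).
\end{equation}
In Theorem \ref{thm:main}, $\ 2+\frac34\int_0^1a_0\le R_0/\Cov(\Xi,x)\le 9+\int_0^1a_0$.
\item Almost surely, $\lambda_t\asymp(T-t)^{-1/4}$ as $t\uparrow T$.
\end{enumerate}
\end{thm}

\begin{rmk}
(i) By (2), for large $\Lambda$ the equilibria of Theorem \ref{thm:main} differ in welfare as well as in liquidity.

(ii) The terminal marginal valuation $\Xi-g'(X^*_T+\beta)$ equals the constant $p$, whereas $P_T$ is random. Thus the rationality condition of \cite{cen} fails. The heuristic argument for that condition perturbs the strategy just before $T$, under a pricing rule with finite terminal price impact. It does not apply here.

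(iii) Trading is not inconspicuous, because $Y_T=x+Z_T-\beta$ has a larger variance than $Z_T$.

(iv) Off the equilibrium path the market maker quotes $p$. This is the price under his prior belief in Theorem \ref{thm:main}, and under his most pessimistic belief in Theorem \ref{thm:block}. We do not address which of these equilibria, if any, are limits of discrete-time equilibria.
\end{rmk}

\section{An optimality criterion}\label{s:opt}

Given a pricing rule and a constant $R_0$, define the \emph{excess payment} of an admissible strategy by
\[
\Cc(X)=R_0+\int_0^T(P_t-p)\,dY_t+\frac{\gamma\sigma^2}2\int_0^T(P_t-p)^2dt+\langle X,P\rangle_{\zeta-}.
\]

\begin{proposition}\label{p:opt}
Suppose that $\Cc(X)\ge0$ for every admissible $X$. If $X^*$ is admissible, $\Cc(X^*)=0$ and $X_T^*+\beta=x$, then $X^*$ is optimal and its expected utility is \eqref{eq:utility}.
\end{proposition}

\begin{proof}
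Since $dX=dY-dZ$,
\[
\Wc_T=(V_f-p)(X_T+\beta)+p\beta+R_0-\Cc(X)+\int_0^T(P_t-p)\,dZ_t+\frac{\gamma\sigma^2}2\int_0^T(P_t-p)^2dt .
\]
Following \cite{cen}, let $d\Q/d\P$ be the stochastic exponential of $-\gamma\int(P-p)\,dZ$ at time $T$. By Definition \ref{def:adm} and Novikov's criterion, this density has conditional mean one given $\Fc_0$. Integrating out $G$ gives
\[
\E[e^{-\gamma\Wc_T}\mid\Fc_0]=e^{-\gamma(p\beta+R_0)}\,
\E^\Q\Big[e^{-\gamma[(\Xi-p)(X_T+\beta)-g(X_T+\beta)-\Cc(X)]}\,\Big|\,\Fc_0\Big].
\]
The bracket in the exponent is at most the $\Fc_0$-measurable variable $(\Xi-p)x-g(x)$, with equality for $X^*$.
\end{proof}

\section{Construction of an equilibrium}\label{s:cons}

From now on we measure time in units of $T$ and quantities in units of $\sigma\sqrt T$. This multiplies $\gamma$ by $\sigma\sqrt T$ and divides $x$, $D$ and $\beta$ by $\sigma\sqrt T$. The theorems are invariant under this change, so we assume $\sigma=T=1$. Throughout, $s=1-t$.

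\subsection{Posterior laws}

For $A\in\R$ and $B\ge0$, let $\Phi(A,B)=\E[e^{Ax-Bx^2/2}]$, and let $\E_{A,B}$ be the expectation under the density $e^{Ax-Bx^2/2}/\Phi(A,B)$. These tilted laws are the posteriors of a constant observed in white noise, familiar from filtering \cite{lipshi} and stochastic localization \cite{eldan}. Define the smooth functions
\begin{gather*}
H=\E_{A,B}[\Xi-p],\qquad \hat x=\E_{A,B}[x],\qquad J=\E_{A,B}[(\Xi-p)x],\\
\Sigma=\hat x_A=\Var_{A,B}(x),\qquad C=H_A=J-H\hat x=\Cov_{A,B}(\Xi,x),
\end{gather*}
and the operator $\Lc=\partial_B+\hat x\,\partial_A+\frac12\partial_{AA}$.

\begin{lemma}\label{l:tilt}
We have $\Lc H=\Lc J=0$ and $\Lc C=-\Sigma C$. Each derivative $\partial_A^nC$ is bounded. For a universal constant $L$,
\begin{equation}\label{eq:tilt}
\Sigma\le D^2,\qquad 0<C\le D\Delta,\qquad |C_A|\le LDC .
\end{equation}
\end{lemma}

\subsection{Information plans}

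\begin{definition}
A plan is a pair of smooth functions $a\ge0$ and $q>0$ on $[0,1)$ with the following properties.
\begin{enumerate}
\item[(P1)] We have $a=0$ on $[0,t_0]$ for some $t_0>0$. Near $t=1$, we have $a=a_*s^{-1/4}$ with $a_*>0$, $q\asymp s^{1/4}$ and $q'=O(s^{-3/4})$.
\item[(P2)] The functions $\alpha(t)=\int_t^1qa^2$ and $w(t)=\int_t^1q^2a^2$ satisfy
\[
\alpha(0)=1,\qquad w(0)=1+\sigma_\beta^2,\qquad \inf_{t<1}\,w(t)/s>1 .
\]
\end{enumerate}
We also set $B(t)=\int_0^ta^2$ and $\rho(t)=\int_t^1a$.
\end{definition}

Note that $B(1)<\infty$, that $qa$ is bounded, and that $\alpha\asymp\rho\asymp s^{3/4}$ and $w\asymp s$. The function $a$ will be the rate at which the market maker learns $x$, and $qa$ the rate at which he learns $Z-\beta$ given $x$. Condition (P2) will ensure that he knows $x+Z_1-\beta$ at time $1$.

Given a plan and a time $\tau$, we evaluate $H,\hat x,J,\Sigma,C$ at $(A,B(\tau))$. Let $W$ be a Brownian motion and let $dA_r=a(r)^2\hat x\,dr+a(r)\,dW_r$, with $A_\tau=A$. Define
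\begin{align*}
F(\tau,A)&=\E\int_\tau^1\Big[a(r)\,C-\frac\gamma2(1-r)a(r)^2C^2\Big](A_r,B(r))\,dr,\\
\Psi(\tau,A)&=F-\alpha J+\frac HC\,(qH+\alpha J_A-F_A).
\end{align*}
The function $F$ is the expected future loss of the noise traders, net of a risk premium.

\begin{lemma}\label{l:F}
The function $F$ is smooth on $[0,1)\times\R$ and solves
\begin{equation}\label{eq:pde}
F_\tau+a^2\big(\hat xF_A+\tfrac12F_{AA}\big)=-aC+\tfrac\gamma2(1-\tau)a^2C^2 .
\end{equation}
Each $\partial_A^nF$ is $O((1-\tau)^{3/4})$, locally uniformly in $A$. With $\Theta=e^{D^2B(1)}$ and $\vartheta=\frac\gamma2D\Delta\sup_t s\,a(t)$,
\begin{equation}\label{eq:F}
(\Theta^{-1}-\vartheta)\rho C\le F\le\rho C,\qquad |F_A|\le\Theta(1+2\vartheta)LD\,\rho C .
\end{equation}
\end{lemma}

Write $H_0=\E[\Xi-p]$ and $J_0=\E[(\Xi-p)x]$.

\begin{definition}
A plan is viable if the following conditions hold.
\begin{enumerate}
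\item[(V1)] For some $c>0$, $\Psi\ge c\,(1-\tau)^{3/4}(|H|+C)$ on $[0,1)\times\R$.
\item[(V2)] $R_0:=F(0,0)-\frac\gamma2H_0^2+m_\beta H_0-J_0>0$.
\item[(V3)] Either case (a) holds, or $\gamma^2D^2\Delta^2B(1)<1$.
\end{enumerate}
\end{definition}

\subsection{The public state}

Fix a viable plan, a time $t_1\in(t_0,1)$ close to $1$, and a small $\delta>0$. Put $\omega(t)=\delta s^{3/4}$. Let $\varphi:[0,1]\to[0,1]$ be smooth, with $\varphi(0)=0$ and $\varphi=1$ on $[t_0,1]$.

The public state is $S=(A,M,u,f,h,k)$. It lives in the domain $|u|<s/2$, $|h|<1$, $|k|<1$, and starts from $S_0=(0,-m_\beta,0,0,0,0)$. Set
\begin{gather*}
\tau=t+u,\qquad \hat u=\frac us,\qquad \hat f=\frac f{a_*s^{3/4}},\qquad
\eta=1+\mathbf 1_{\{t\ge t_1\}}(6\hat f-4\hat u),\\
\bar a=\eta\,a(\tau),\qquad N=f+\omega h,\qquad y=\omega(1-h^2)k .
\end{gather*}
Below, $a,q,\alpha,w,F,\Psi$ and the posterior moments are evaluated at time $\tau$, while $s,\omega,\varphi$ are evaluated at time $t$. Define
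\begin{align}
R&=F-\tfrac\gamma2sH^2-HM-\alpha J+CN,\notag\\
\Yc&=\varphi\Big[M+\gamma sH+\frac{qH+\alpha J_A-F_A-NC_A}{C}\Big]+y,\label{eq:Y}\\
\psi&=R+H\Yc ,\notag
\end{align}
and
\begin{gather*}
\mu=(\eta-1)\bar a+\bar a^2\Big(\frac\gamma2uC+\Sigma N+y\frac{C_A}C\Big),\\
\Upsilon=\big(\partial_A+q\,\partial_M-(1-h^2)k\,\partial_h\big)\Yc,\qquad
\varsigma=\frac{1-\bar a\Upsilon}{\omega(1-h^2)} .
\end{gather*}
The state is driven by a continuous semimartingale $O$. With $dI=dO-\bar a\hat x\,dt$, its equations are
\begin{equation}\label{eq:state}
\begin{aligned}
dA&=\bar a\,dO, & du&=(\eta^2-1)\,dt, & dh&=-(1-h^2)k\,\bar a\,dI,\\
dM&=q\bar a\,dO,\quad & df&=(\mu-\omega'h)\,dt,\quad & dk&=\varsigma\,dO-\frac{2\varsigma^2k}{1-k^2}\,dt .
\end{aligned}
\end{equation}
The coefficients are locally Lipschitz in $S$. Hence there is a unique strong solution up to a lifetime, which is at most $1$.

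Since $\partial_k\Yc=\omega(1-h^2)$, the choice of $\varsigma$ gives $\Yc$ unit volatility. That is, whenever $\langle O\rangle_t=t$, It\^o's formula gives
\begin{equation}\label{eq:b}
d\Yc=dO+b(t,S)\,dt,\qquad \Yc_0=0 .
\end{equation}
This identity defines the function $b$, which is also locally Lipschitz in $S$.

The roles of these variables are as follows. The order flow will be $\Yc$, its informative part will be $O$, and the price will be $p+H$. The process $\psi$ will be the running excess payment. The bracket in \eqref{eq:Y} is the hedge that would bring $\psi$ to zero, but it does not have the volatility of an order flow. The offset $y$ corrects this and creates a hedging error $N$. That error is removed by running the plan on the clock $\tau$, whose speed $\eta^2$ is set by feedback.

\begin{lemma}\label{l:path}
If $t_1$ is close enough to $1$, and then $\delta$ is small enough, every solution of \eqref{eq:state} satisfies the following up to its lifetime.
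\begin{enumerate}
\item We have $\eta\in[\frac12,2]$, $|u|\le s/4$ and $|f|+|N|+|y|\le Ks^{3/4}$. The process $v:=w(\tau)-s$ satisfies $cs\le v\le Ks$. The constants are deterministic.
\item We have $\psi\ge0$.
\item As long as $\langle O\rangle_t=t$, we have $dH=\bar aC\,dI$ and
\[
\psi_t=R_0+\int_0^tH\,d\Yc+\frac\gamma2\int_0^tH^2dr .
\]
\end{enumerate}
\end{lemma}

We fix such $t_1$ and $\delta$.

\begin{lemma}\label{l:bm}
If $O$ is a Brownian motion, then almost surely the lifetime is $1$ and $\int_0^1|b|\,dt<\infty$. Moreover, as $t\uparrow1$, the processes $A$ and $M$ have finite limits, $\Yc-M\to0$ and $\psi\to0$.
\end{lemma}

\subsection{The strategy and the pricing rule}

Set
\begin{equation}\label{eq:U}
U=\frac{Z-\beta-M+(1-\alpha)x}{\sqrt v},\qquad j=\frac{1-q\bar a}{\sqrt v},
\end{equation}
and close the system \eqref{eq:state} by
\begin{equation}\label{eq:O}
dO=(\bar ax-jU)\,dt+dZ,\qquad O_0=0 .
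\end{equation}

\begin{lemma}\label{l:filter}
The system \eqref{eq:state}, \eqref{eq:U}, \eqref{eq:O} has a unique strong solution on $[0,1)$. For $t<1$, the variable $U_t$ is standard normal, and the law of $\Xi$ given $\Fc^O_t$ is the tilted law with parameters $(A_t,B(\tau_t))$. The process $I$ is an $\Fc^O$-Brownian motion. The law of $O$ on $[0,1)$ is absolutely continuous with respect to Wiener measure.
\end{lemma}

Using this solution, we define the strategy
\[
X^*_t=\Yc_t-Z_t=\int_0^t(b+\bar ax-jU)\,dr .
\]

To define the pricing rule, let $Y$ be any continuous semimartingale with $Y_0=0$, and solve \eqref{eq:state} with $dO=dY-b(t,S)\,dt$. Let $\zeta$ be the minimum of the lifetime and $\inf\{t:\langle Y\rangle_t\ne t\}$. Set
\[
\fP^*_t(Y)=p+H(A_t,B(\tau_t))\,\mathbf 1_{\{t<\zeta\}} .
\]
Pricing rules that respond to the quadratic variation of the order flow also appear in \cite{cd}.

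\begin{proposition}\label{p:impl}
For every viable plan, $(X^*,\fP^*)$ is a $p$-equilibrium. Its Kyle's lambda is $\bar aC$, the expected utility of the informed trader is \eqref{eq:utility}, and the expected profit of the market maker is zero.
\end{proposition}

It remains to find viable plans. Both existence theorems use the following family.

\begin{lemma}\label{l:plan}
There are $c_1,K_1>0$, depending only on $(\Lambda,\theta)$, such that for every $a_0$ as in Theorem \ref{thm:main} there is a plan with $a=a_0$ on $[0,\theta]$, with $q$ constant near $0$, and with
\[
\alpha\le\frac\rho4,\qquad q\ge c_1\rho,\qquad B(1)+\sup_t s\,a(t)\le K_1,\qquad 4\le\rho(0)-\int_0^1a_0\le10 .
\]
\end{lemma}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:tilt}}

The functions $\Phi$, $H\Phi$, $\hat x\Phi$ and $J\Phi$ are annihilated by $\partial_B+\frac12\partial_{AA}$, and $\Phi_A=\hat x\Phi$. Hence $\Lc$ annihilates $H$, $\hat x$ and $J$. It follows that $\Lc C=-\Lc(H\hat x)=-H_A\hat x_A=-C\Sigma$.

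In case (a), the derivatives $\partial_A^nC$ are joint cumulants of bounded variables, so they are bounded. For two independent copies under the tilted law,
\[
C=\tfrac12\E_{A,B}[(\Xi-\Xi')(x-x')],\qquad
C_A=\tfrac12\E_{A,B}[(\Xi-\Xi')(x-x')(x+x'-2\hat x)].
\]
Since $x$ is a strictly increasing function of $\Xi$, the product $(\Xi-\Xi')(x-x')$ is nonnegative and is not almost surely zero. This gives \eqref{eq:tilt} for any $L\ge2$.

In case (b), the tilted density of $x$ is the product of $e^{-x^2/(2D^2)}$ and a log-concave function. The Brascamp--Lieb inequality \cite{bl} therefore gives $\Sigma\le D^2$. Here $C=\gamma\ve\Sigma$, and $\partial_A^n\Sigma$ is the cumulant of order $n+2$. By Borell's lemma \cite{borell}, the $n$-th absolute central moment of a log-concave law on $\R$ is at most a constant, depending only on $n$, times the $n$-th power of its standard deviation. Thus $|\partial^n_A\Sigma|\le L_n\Sigma^{1+n/2}\le L_nD^n\Sigma$ with universal constants $L_n$. \qed

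\subsection{Proof of Lemma \ref{l:F}}

By Girsanov's theorem, for bounded $\phi$ and a standard normal variable $\Nc$,
\[
\E[\phi(A_r)]=\frac{1}{\Phi(A,B(\tau))}\,\E\Big[\big(\phi\,\Phi(\cdot,B(r))\big)\Big(A+\sqrt{B(r)-B(\tau)}\,\Nc\Big)\Big].
\]
Take $\phi=C(\cdot,B(r))$ or its square. The $n$-th derivative of $\phi\,\Phi(\cdot,B(r))$ at $A$ is bounded by $K\E[(1+|x|^n)e^{Ax-B(r)x^2/2}]$. The Gaussian average of this bound is $K\E[(1+|x|^n)e^{Ax-B(\tau)x^2/2}]$, which is locally bounded in $A$, uniformly in $\tau$ and $r$. We may therefore differentiate under the integrals. This gives the smoothness of $F$, the equation \eqref{eq:pde}, and the estimate $\partial_A^nF=O(\rho(\tau))$.

The bounded process $C(A_r,B(r))$ has drift $-a^2\Sigma C$. Hence its mean lies between $\Theta^{-1}$ times its initial value and its initial value. Since $\frac\gamma2(1-r)a(r)C\le\vartheta$, the bounds on $F$ follow.

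Finally, $\partial A_r/\partial A=\exp(\int_\tau^ra^2\Sigma)\le\Theta$. The derivative of the integrand of $F$ with respect to $A_r$ is at most $(1+2\vartheta)LD\,a(r)C$ in absolute value. This gives the bound on $F_A$. \qed

\subsection{Proof of Lemma \ref{l:path}}

\textbf{Step 1: The feedback is stable.}
Let $\xi=(\hat u,\hat f)^\top$. For $t\ge t_1$ we use the time variable $\ell=-\log s$. If $t_1$ is close to $1$, then $a(\tau)=a_*s^{-1/4}(1-\hat u)^{-1/4}$. Using \eqref{eq:tilt} and $|h|,|k|<1$, we obtain, as long as $|\xi|\le1/2$,
\begin{align*}
\frac{d\hat u}{d\ell}&=\hat u+\eta^2-1,\\
\frac{d\hat f}{d\ell}&=\frac34\hat f+\frac{\eta(\eta-1)}{(1-\hat u)^{1/4}}+O\big(s^{1/2}|\xi|+\delta\big).
\end{align*}
Since $\eta-1=6\hat f-4\hat u$, this reads
\[
\frac{d\xi}{d\ell}=\begin{pmatrix}-7&12\\-4&27/4\end{pmatrix}\xi+O\big(|\xi|^2+s^{1/2}|\xi|+\delta\big).
\]
The implied constants depend neither on $t_1$ and $\delta$ nor on the driver. The matrix has trace $-1/4$ and determinant $3/4$, so its eigenvalues have negative real part. There is thus a Euclidean norm for which
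\[
\frac{d\|\xi\|}{d\ell}\le-2c\|\xi\|+K\big(\|\xi\|^2+s^{1/2}\|\xi\|+\delta\big).
\]
Fix $t_1$ with $K(1-t_1)^{1/2}\le c/2$. As long as $K\|\xi\|\le c/2$, the right-hand side is at most $-c\|\xi\|+K\delta$.

On $[0,t_1]$ we have $u=0$ and $|f'|\le K'(|f|+\delta)$. By Gronwall's lemma, $\|\xi\|=O(\delta)$ there. Hence, for small $\delta$, we have $\|\xi\|=O(\delta)$ up to the lifetime. It follows that
\begin{equation}\label{eq:delta}
|\eta-1|+|\hat u|\le K\delta,\qquad |f|+|N|+|y|\le K\delta s^{3/4}.
\end{equation}
In particular $1-\tau\ge(1-K\delta)s$. Together with (P2) and $w\asymp s$, this proves (1).

\medskip
\textbf{Step 2: Positivity.}
Where $\varphi=1$, the definitions give
\begin{equation}\label{eq:psi}
\psi=\Psi+\tfrac\gamma2sH^2+CN-HN\frac{C_A}C+Hy .
\end{equation}
By \eqref{eq:tilt} and \eqref{eq:delta}, the last three terms are at most $K\delta s^{3/4}(|H|+C)$ in absolute value. By (V1), the right-hand side of \eqref{eq:psi} is nonnegative for small $\delta$, at all times.

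For $t\le t_0$ we have $\bar a=0$, so $A=N=0$, $H=H_0$ and $R\ge R_0$. There $\psi$ is a convex combination of the right-hand side of \eqref{eq:psi} and of $R+H_0y\ge R_0-\delta|H_0|$. By (V2), both are nonnegative for small $\delta$.

\medskip
\textbf{Step 3: The payment identity.}
Since $d\tau=\eta^2dt$, we have $dB(\tau)=\bar a^2dt$ and $d\alpha=-q\bar a^2dt$. Any smooth function $\phi$ of $(A,B(\tau))$ therefore satisfies $d\phi=\bar a\phi_A\,dI+\bar a^2\Lc\phi\,dt$. In particular $dH=\bar aC\,dI$. We also have $dN=\mu\,dt-y\bar a\,dI$.

The coefficient of $dI$ in $dR$ is
\[
\bar a\,\big[F_A-\gamma sHC-CM-qH-\alpha J_A+NC_A-Cy\big]=-\bar aC\,\Yc ,
\]
because $\varphi=1$ wherever $\bar a\neq0$. By \eqref{eq:pde} and Lemma \ref{l:tilt}, the coefficients of $dt$ are
\begin{align*}
\text{in }dF:&\quad -\eta\bar aC+\tfrac\gamma2(s-u)\bar a^2C^2,\\
\text{in }d(-\tfrac\gamma2sH^2):&\quad \tfrac\gamma2H^2-\tfrac\gamma2s\bar a^2C^2,\\
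\text{in }d(HM+\alpha J):&\quad q\bar a^2(H\hat x+C-J)=0,\\
\text{in }d(CN):&\quad C\mu-\bar a^2\Sigma CN-\bar a^2C_Ay=(\eta-1)\bar aC+\tfrac\gamma2u\bar a^2C^2 .
\end{align*}
Thus $dR=-\Yc\,dH+(\frac\gamma2H^2-\bar aC)\,dt$. By \eqref{eq:b}, $d\langle H,\Yc\rangle=\bar aC\,dt$. Hence $d\psi=H\,d\Yc+\frac\gamma2H^2dt$, and $\psi_0=R_0$. \qed

\subsection{Proof of Lemma \ref{l:bm}}

Let $\zeta_0$ be the lifetime. In this proof the constants may depend on the path.

\medskip
\textbf{Step 1: No explosion.}
We have $\int_0^{\zeta_0}\bar a^2dt\le B(1)$, and $q$ is bounded. Hence $A$ and $M$ have finite limits at $\zeta_0$. Along the path, the posterior moments and their derivatives are then bounded, and $C$ is bounded away from zero. Next,
\[
d\artanh h=-k\bar a\,dO+(k\hat x+hk^2)\bar a^2dt ,
\]
so $\artanh h$ has a finite limit and $1-h^2$ is bounded away from zero.

By (P1), Lemma \ref{l:F} and Lemma \ref{l:path}(1), we have $\Upsilon=O(s^{1/4})$ and $\bar a=O(s^{-1/4})$. Therefore
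\begin{equation}\label{eq:vol}
|\omega\varsigma|\le K\quad\text{on }[0,\zeta_0).
\end{equation}
The nonnegative process $-\log(1-k^2)$ has drift $\varsigma^2(1-3k^2)/(1-k^2)^2\le\varsigma^2$. Subtract $\int\varsigma^2dt$ from it, and stop when this integral reaches a given level. The result is a local supermartingale that is bounded below, so it converges. Thus $k$ stays away from $\pm1$ on the event $\{\int_0^{\zeta_0}\varsigma^2dt<\infty\}$.

By \eqref{eq:vol}, this event contains $\{\zeta_0<1\}$. On $\{\zeta_0<1\}$ the state would therefore remain in a compact subset of its domain, which is impossible. Hence $\zeta_0=1$.

\medskip
\textbf{Step 2: Finite variation.}
Consider the terms of $b$ produced by It\^o's formula in \eqref{eq:Y}. The derivative in $\tau$ is $O(s^{-3/4})$, by (P1) and \eqref{eq:pde}. Apart from the drift of $k$, every other term is bounded by a multiple of $1$, $\bar a^2$, $|\mu|$, $|\omega'|$ or $|\bar a\omega\varsigma|$, and so is $O(s^{-1/2})$. Since $\omega\varsigma^2=O(s^{-3/4})$ and $|k|/(1-k^2)\le1+k^2/(1-k^2)$, we get
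\[
|b|\le K\Big(s^{-3/4}+\frac{\omega\varsigma^2k^2}{1-k^2}\Big).
\]
It\^o's formula for $\omega k^2$ gives
\[
4\int_0^t\frac{\omega\varsigma^2k^2}{1-k^2}\,dr=\int_0^t(\omega\varsigma^2+\omega'k^2)\,dr+2\int_0^t\omega\varsigma k\,dO-\omega(t)k_t^2 .
\]
By \eqref{eq:vol}, the right-hand side converges as $t\uparrow1$. Hence $\int_0^1|b|\,dt<\infty$. Finally, \eqref{eq:Y} and \eqref{eq:psi} show that $\Yc-M$ and $\psi$ are $O(s^{1/4})$. \qed

\subsection{Proof of Lemma \ref{l:filter}}

Given $\Xi$, this is a conditionally Gaussian filtering problem \cite{lipshi}. We give a direct proof. The closed system has locally Lipschitz coefficients, so it has a unique maximal strong solution, and this solution is unique in law. It suffices to construct a weak solution on each interval $[0,t]$, $t<1$, and to compute its law.

Under a reference measure, let $O$ be a Brownian motion independent of $(\Xi,\beta)$. Let $S$ be the solution given by Lemma \ref{l:bm}, which is a functional of $O$. Put $d\tilde O=dO-\bar ax\,dt$, and define $U$ and $Z$ by
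\[
dU=j\,d\tilde O+\tfrac12j^2U\,dt,\quad U_0=\frac{m_\beta-\beta}{\sigma_\beta},\qquad dZ=d\tilde O+jU\,dt,\quad Z_0=0 .
\]
Then \eqref{eq:O} holds. Since $v_0=\sigma_\beta^2$ and $dv=(1-q^2\bar a^2)\,dt$,
\[
d(\sqrt v\,U)=dZ-q\bar a\,d\tilde O=d(Z-M-\alpha x).
\]
So \eqref{eq:U} holds as well.

We have $d(U^2/2)=jU\,d\tilde O+\frac12j^2(U^2+1)\,dt$. The stochastic exponential of $\int(\bar ax-jU)\,dO$ at time $t$ therefore equals
\[
\exp\Big(xA_t-\tfrac12x^2B(\tau_t)\Big)\,\exp\Big(\tfrac12U_0^2-\tfrac12U_t^2+\tfrac12\int_0^tj^2dr\Big).
\]
Given $(\Xi,O)$, the variable $U_0$ is standard normal, and $U_t$ is an affine function of $U_0$ with slope $\exp(\frac12\int_0^tj^2dr)$. By a change of variables, the second factor has conditional mean one, and $U_t$ is standard normal under this weight. Given $\Xi$, the first factor has mean one, because $B(\tau_t)\le B(1)$.

The stochastic exponential is thus a probability density. Under the new measure, $Z$ is a Brownian motion on $[0,t]$ independent of $(\Xi,\beta)$, whose law is unchanged. This is the required weak solution. In it, $U_t$ is standard normal, and the law of $(\Xi,O)$ on $[0,t]$ has density $\exp(xA_t-\frac12x^2B(\tau_t))$ with respect to the reference law.

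Bayes' formula now gives the conditional law of $\Xi$. The density process of $O$ is $\Phi(A_t,B(\tau_t))$, so $I$ is a Brownian motion by Girsanov's theorem. Since $B(1)<\infty$, the limit of this density as $t\uparrow 1$ still has mean one. This gives the absolute continuity. \qed

\subsection{Proof of Proposition \ref{p:impl}}

\textbf{Step 1: The equilibrium path.}
By Lemma \ref{l:filter}, the conclusions of Lemma \ref{l:bm} hold under $\P$. Since $q\bar a$ is bounded and $v\ge cs$, we have $\E|j_tU_t|\le Ks^{-1/2}$. Hence $X^*$ is absolutely continuous on $[0,1]$.

As $t\uparrow1$, $\sqrt v\,U\to0$ in $L^2$ and $\alpha\to0$. By \eqref{eq:U}, $M_1=x+Z_1-\beta$. Since $Y_1=M_1$, we obtain $X_1^*+\beta=x$.

\medskip
\textbf{Step 2: Rationality.}
For $Y=X^*+Z=\Yc$, equation \eqref{eq:b} shows that $S$ solves the system that defines $\fP^*(Y)$. Thus $\zeta=1$, and $S$ and $O$ are $\Fc^Y$-adapted. Conversely, $Y$ is a functional of $O$. So $\Fc^Y=\Fc^O$, and Lemma \ref{l:filter} gives
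\[
P_t=p+H_t=\E[\Xi\mid\Fc_t^Y]=\E[V_f\mid\Fc^Y_t].
\]
By martingale convergence, this extends continuously to $t=1$. From $dP=\bar aC\,dI$ we get $\lambda=\bar aC$.

\medskip
\textbf{Step 3: Admissibility and zero profit.}
In case (a) the price is bounded. In case (b), $\langle P\rangle_1\le D^2\Delta^2B(1)$, so $P_t-P_0$ is sub-Gaussian with this variance parameter. By (V3) and Jensen's inequality, the exponential condition of Definition \ref{def:adm} holds. So $X^*$ is admissible.

We have $J_A=C\hat x+H\Sigma+C_A$. By \eqref{eq:Y}, \eqref{eq:tilt} and \eqref{eq:F},
\[
|CY|\le K(1+|M|+|H|+|\hat x|).
\]
The right-hand side is bounded in $L^2$, by \eqref{eq:U} and Lemma \ref{l:filter}. Since $\bar a\le Ks^{-1/4}$, the integral $\int Y\,dP=\int\bar aCY\,dI$ is a square-integrable martingale. Also $Y_1\in L^2$, so $\E[Y_1(V_f-P_1)]=0$. The expected profit of the market maker is therefore zero.

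\medskip
\textbf{Step 4: Optimality.}
Let $X$ be admissible and let $Y=X+Z$. On $[0,\zeta)$ we have $\langle O\rangle_t=\langle Y\rangle_t=t$, so \eqref{eq:b} gives $\Yc=Y$. By Lemma \ref{l:path},
\[
R_0+\int_0^t(P_r-p)\,dY_r+\frac\gamma2\int_0^t(P_r-p)^2dr=\psi_t\ge0,\qquad t<\zeta .
\]
The left-hand side starts at $R_0>0$, is continuous, and is constant after $\zeta$. It is therefore nonnegative at $t=1$.

On $[0,\zeta)$, the identity $\langle Y-X\rangle=\langle Z\rangle=\langle Y\rangle$ gives $2\langle X,Y\rangle=\langle X\rangle$. Hence
\[
d\langle X,P\rangle=\tfrac12\bar aC\,d\langle X\rangle\ge0 .
\]
Thus $\Cc(X)\ge0$. For $X^*$ the bracket vanishes and $\psi_t\to0$, so $\Cc(X^*)=0$. Proposition \ref{p:opt} completes the proof. \qed

\subsection{Proof of Lemma \ref{l:plan}}

Fix a smooth, positive, $1$-periodic function $\chi$ with $\int_0^1\chi^2=6$ and $\int_0^1\chi\le1/12$. Choose $r>0$ with $3r<1-\theta$ and $r\sup\chi^2\le1/2$. In particular $r\le1/12$. Put $a_*=3r^{-3/4}$.

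Let $a_1$ be the product of $a_*s^{-1/4}$ and a smooth cutoff with values in $[0,1]$, equal to $1$ for $s\le2r$ and to $0$ for $s\ge3r$. Then $4\le\int_0^1a_1\le4\cdot3^{3/4}<10$. Set $a=a_0+a_1$. The last two claims of the lemma follow.

For $s\le r$, define $q$ by $qa=\chi(-\log s)$. This gives (P1). Summing over the periods of $\chi$, we find for $s\le r$ that
\[
\rho=4\Big(\frac sr\Big)^{3/4},\qquad
\alpha\le\frac{a_*s^{3/4}}{12(1-e^{-3/4})}\le\frac\rho8,\qquad
\frac{6s}e\le w\le\frac12 .
\]
Extend this function to a smooth positive function $q_0$ on $[0,1)$, constant near $0$, such that
\[
q_0a\le1\ \text{ for }s\ge2r,\qquad \int_0^{1-r}(q_0+q_0^2)a^2\le\frac14 .
\]
Since $a\le\Lambda+a_1$, the extension can be chosen independently of $a_0$.

We take $q=q_0+q_1$, where $q_1\ge0$ is smooth, is supported in $\{r<s<2r\}$, and satisfies
\[
\int_0^1 q_1a^2=1-\int_0^1 q_0a^2\in[\tfrac14,1].
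\]
Any such $q_1$ gives $\alpha(0)=1$, and these functions form a convex set.

The integral of $a^2$ over $\{r<s<2r\}$ is $18(\sqrt2-1)/r>81$. A nearly constant $q_1$ therefore has $\int q_1^2a^2\le1/81$, and then $w(0)\le\frac12+(\frac12+\frac19)^2<1$. A concentrated $q_1$ makes $w(0)$ arbitrarily large. By continuity, some $q_1$ gives $w(0)=1+\sigma_\beta^2$.

For $s\le2r$ we have $w\ge3s/e$, and for $s\ge2r$ we have $w\ge s+\sigma_\beta^2$. So (P2) holds. For $s\ge r$ we have $\alpha\le1\le\rho/4$. Finally, $q\ge q_0\ge c_1\rho$, because $q_0\asymp s^{1/4}$ and $\rho\le Ks^{3/4}$, with constants that depend only on $(\Lambda,\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Take the plan of Lemma \ref{l:plan}. If $c_0$ is small enough in terms of $c_1$ and $K_1$, then \eqref{eq:small} implies (V3) and
\[
\Theta^{-1}-\vartheta\ge\tfrac34,\qquad \Theta(1+2\vartheta)\le2,\qquad 6LD\le\sqrt{c_1}.
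\]
Substituting $J=H\hat x+C$ in the definition of $\Psi$ gives
\[
\Psi=\frac{H^2}C(q+\alpha\Sigma)+(F-\alpha C)-\frac HC(F_A-\alpha C_A).
\]
By \eqref{eq:tilt}, \eqref{eq:F} and $\alpha\le\rho/4$, we have $F-\alpha C\ge\rho C/2$ and $|F_A-\alpha C_A|\le3LD\rho C$. Since $c_1H^2/C+C/4\ge\sqrt{c_1}\,|H|$,
\[
\Psi\ge\rho\Big(\frac{c_1H^2}C+\frac C2-3LD|H|\Big)\ge\rho\Big(\frac C4+\frac{\sqrt{c_1}}2|H|\Big).
\]
This is (V1). Here $H_0=0$ and $J_0=C(0,0)=\Cov(\Xi,x)$. So \eqref{eq:F} gives
\begin{equation}\label{eq:rent}
\tfrac34\rho(0)-1\le\frac{R_0}{\Cov(\Xi,x)}\le\rho(0)-1 .
\end{equation}
Since $\rho(0)\ge4$, (V2) holds.

Apply Proposition \ref{p:impl} with $t_1>\theta$. On $[0,\theta]$ we have $\bar a=a_0(t)$, which gives \eqref{eq:profile}. On this interval the law of $A_t$ depends only on $B(t)$, and $d\Var(P_t)=\E[C^2]\,dB(t)$. Thus $\Var(P_t)$ is a fixed, strictly increasing function of $\int_0^ta_0^2$. The law of the price therefore determines $a_0$. \qed

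\subsection{Proof of Theorem \ref{thm:block}}

Let $(a^1,q^1)$ be a plan from Lemma \ref{l:plan}. For $n\ge1$ we compress it into the interval $s\le1/n$ by setting
\[
a(t)=\sqrt n\,a^1\big((1-ns)^+\big),\qquad q(t)=q^1\big((1-ns)^+\big).
\]
This leaves $B(1)$, $\alpha(0)$ and $w(0)$ unchanged and does not decrease $\inf w/s$. So $(a,q)$ is a plan. The constant $\Theta$ is unchanged, $\vartheta$ does not increase, and $\rho\le q/(c_1\sqrt n)$.

Since $p=\essinf\Xi$, we have $H>0$. The ratio $J/H$ is the mean of $x$ under the tilted law reweighted by $\Xi-p$. Its derivative in $A$ is a variance, so $HJ_A\ge JC$. Also $C=H(J/H-\hat x)\le DH$. By \eqref{eq:F}, with $K$ independent of $n$,
\[
\Psi\ge\frac{qH^2}C-|F|-\frac HC|F_A|\ge H\Big(\frac qD-K\rho\Big).
\]
For large $n$ the right-hand side is at least $qH/(2D)$. Since $q\asymp s^{1/4}$ and $C\le DH$, (V1) holds.

As $n\to\infty$ we have $F(0,0)\to0$. Hence $R_0\to m_\beta H_0-J_0-\frac\gamma2H_0^2$, which is positive by \eqref{eq:block}. Condition (V3) is automatic in case (a). The plan is thus viable for large $n$, and Proposition \ref{p:impl} applies. \qed

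\subsection{Proof of Theorem \ref{thm:prop}}

Claim (1) and formula \eqref{eq:utility} are part of Proposition \ref{p:impl}. The bounds on $R_0$ follow from \eqref{eq:rent} and Lemma \ref{l:plan}. For (3), we have $\lambda=\bar aC$, and $\bar a\asymp s^{-1/4}$ near $1$ by Lemma \ref{l:path}(1). Since $A$ converges, $C$ has a finite positive limit. \qed

\begin{thebibliography}{CENV22}

\bibitem[Bac92]{back}
K. Back. Insider trading in continuous time. \emph{Review of Financial Studies}, 5(3):387--409, 1992.

\bibitem[Bar02]{baruch}
S. Baruch. Insider trading and risk aversion. \emph{Journal of Financial Markets}, 5(4):451--464, 2002.

\bibitem[BB04]{bb}
P. Bank and D. Baum. Hedging and portfolio optimization in financial markets with a large trader. \emph{Mathematical Finance}, 14(1):1--18, 2004.

\bibitem[BE23]{be}
S. Bose and I. Ekren. Kyle--Back models with risk aversion and non-Gaussian beliefs. \emph{Annals of Applied Probability}, 33(6A):4238--4271, 2023.

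\bibitem[BL76]{bl}
H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22(4):366--389, 1976.

\bibitem[Bor74]{borell}
C. Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12:239--252, 1974.

\bibitem[\c CD18]{cd}
U. \c Cetin and A. Danilova. On pricing rules and optimal strategies in general Kyle--Back models. arXiv:1812.07529, 2018.

\bibitem[CEN25]{cen}
R. Chhaibi, I. Ekren and E. Noh. Solvability of the Gaussian Kyle model with imperfect information and risk aversion. arXiv:2501.16488, 2025.

\bibitem[CENV22]{cenv}
R. Chhaibi, I. Ekren, E. Noh and L. Vy. A unified approach to informed trading via Monge--Kantorovich duality. arXiv:2210.17384, 2022.

\bibitem[Cho03]{cho}
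K.-H. Cho. Continuous auctions and insider trading: uniqueness and risk aversion. \emph{Finance and Stochastics}, 7(1):47--71, 2003.

\bibitem[CKL23]{ckl}
J. H. Choi, H. Kwon and K. Larsen. Trading constraints in continuous-time Kyle models. \emph{SIAM Journal on Control and Optimization}, 61(3):1494--1512, 2023.

\bibitem[Eld13]{eldan}
R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23(2):532--569, 2013.

\bibitem[Har85]{hart}
S. Hart. Nonzero-sum two-person repeated games with incomplete information. \emph{Mathematics of Operations Research}, 10(1):117--153, 1985.

\bibitem[KC25]{kc}
H. Kwon and J. H. Choi. Uniqueness and existence of linear equilibrium with a constrained trader. arXiv:2508.10138, 2025.

\bibitem[Kyl85]{kyle}
A. S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53(6):1315--1335, 1985.

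\bibitem[LP77]{lp}
H. E. Leland and D. H. Pyle. Informational asymmetries, financial structure, and financial intermediation. \emph{Journal of Finance}, 32(2):371--387, 1977.

\bibitem[LS97]{ls}
S. Levental and A. V. Skorohod. On the possibility of hedging options in the presence of transaction costs. \emph{Annals of Applied Probability}, 7(2):410--443, 1997.

\bibitem[LS01]{lipshi}
R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I, II}. Springer, second edition, 2001.

\bibitem[Sub91]{sub}
A. Subrahmanyam. Risk aversion, market liquidity, and price efficiency. \emph{Review of Financial Studies}, 4(3):417--441, 1991.

\end{thebibliography}

\end{document}
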